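# Sprouting search - a short convergence proof based on the gradient at a limit point

Claude

*Autonomous unpublished manuscript*

Sprouting search is a framework for asynchronous parallel direct search due to Bűrmen and Tuma. Its convergence theorem concerns continuously differentiable functions with a bounded initial level set. It states that the gradient tends to zero along the origins at which a complete set of trial steps has failed. The steps must satisfy uniform length-ratio and angle bounds, their length must tend to zero, and the required descent must vanish faster. The lower bound on that descent may change only after such a failure. This paper proves the theorem under the same assumptions by applying the angle bound to one fixed vector, the negative gradient at a limit point. The proof needs neither the limits of direction sets used originally nor the uniform continuity used in the shortest earlier argument known to us.

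**Keywords:** direct search; convergence analysis; sufficient descent; asynchronous parallel optimization

**Mathematics Subject Classifications:** 65K05; 90C56

## 1 Introduction

Direct search methods minimize a function $f:\mathbb{R}^n\to\mathbb{R}$ by comparing its values at trial points. Their convergence theory has to turn the failure of finitely many short steps into a statement about $\nabla f$, which the method never evaluates.

Such a theory was given for pattern search by Torczon [2]. Frameworks based on sufficient descent were developed by Coope and Price [3], Lucidi and Sciandrone [4], and García-Palomares and Rodríguez [5]. Bűrmen and Tuma [1] introduced sprouting search, in which directions are produced one at a time and the required descent is controlled separately from the step length. Their main result, [1, Theorem 4.3], is the subject of this paper.

Two lines of proof are in common use. The first makes the *directions* converge. One extracts a convergent sequence of direction sets, shows that its limit positively spans $\mathbb{R}^n$, and finds a nonnegative derivative along every limit direction. This is the approach of [3] and [1]. Audet and Dennis [6] use a related argument with directions drawn from a fixed finite set.

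The second line, presented by Kolda, Lewis, and Torczon [7, Theorem 3.3], is the shortest known to us. At each unsuccessful iterate it selects a step close to the *current* negative gradient and applies the mean value theorem. The gradient then has to be compared at two moving points. This is done with a Lipschitz constant in [7] and in the later accounts [9, 10], and with a modulus of continuity in [8]. Only the latter version applies under the assumptions of [1].

Here the step is selected by the gradient at a *limit point*. That vector does not move, so continuity at one point suffices and the directions need not converge. The selection of a single step and the use of the mean value theorem are taken from [7]. Arguing at a limit point is familiar from line search theory [11], and the descent argument in Lemma 4.1 is that of [1]. What is contributed is the change of reference vector. We have not seen it in this setting, although it is elementary enough to be folklore. It removes most of the proof in [1] and one step of the proof in [7, 8].

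Sections 2 and 3 describe the direction generators and the algorithm. Section 4 contains the whole proof. Section 5 compares it with earlier proofs and examines two of the assumptions.

**Notation.** The euclidean norm is $\|x\|$, the scalar product is $x^{\mathrm T}y$, and $\mathcal{L}=\{x: f(x)\le f(x_0)\}$ is the level set of the initial point $x_0$. The constants $0<\gamma\le 1$ and $0\le\theta<\pi/2$ are fixed throughout a run.

## 2 Search direction generators

Let $h>0$ and $0<\lambda\le\Lambda$ be given. A step $p$ from $x$ yields *sufficient descent* if $f(x+p)<f(x)-h$.

**Definition 2.1** A finite set $\mathcal{B}\subset\mathbb{R}^n$ is a *failed set* at $x$ if

$$\lambda\le\|b\|\le\Lambda\quad\text{and}\quad f(x+b)\ge f(x)-h\qquad\text{for all } b\in\mathcal{B},\tag{1}$$

and for every $q\in\mathbb{R}^n$ there is some $b\in\mathcal{B}$ with

$$q^{\mathrm T}b\ge\|q\|\,\|b\|\cos\theta.\tag{2}$$

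**Definition 2.2** A *search direction generator* (SDG) is a map $G$ that assigns a step $G(x,\mathcal{S})\in\mathbb{R}^n$ to an origin $x$ and a finite set $\mathcal{S}$ of examined points. It is *feasible* if it has the following two properties.

(i) Suppose $G$ is called repeatedly at a fixed origin $x$, and after each call the trial point $x+G(x,\mathcal{S})$, and possibly other points, are added to $\mathcal{S}$. Then after finitely many calls $G$ returns either $0$ or a step that yields sufficient descent.

(ii) If $G(x,\mathcal{S})=0$, then $\mathcal{S}-x$ contains a failed set at $x$.

This definition collects the properties of a generator that are used in [1]. The length and angle bounds are condition (8) there, with one $\theta$ for all generators, as in its Lemma 2.12. The zero signal is introduced in its Section 2.2 and used in its Lemma 4.1. The descent inequality in (1) is its inequality (9), and is tested by its Algorithm 1. Section 5.2 shows that this inequality cannot be omitted.

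## 3 The sprouting search algorithm

**Algorithm 1** Sprouting search [1, Algorithm 2].

Set $x^{\mathrm o}:=x_0$, $\mathcal{S}:=\emptyset$, and $p:=0$. Repeat steps 1–3 (the outer loop).

1. If $p=0$, choose $H>0$.
2. Choose $h\ge H$, bounds $0<\lambda\le\Lambda$ with $\lambda/\Lambda\ge\gamma$, and an SDG $G$. Remove any points from $\mathcal{S}$.
3. Repeat the following pass (the inner loop) until a pass is marked as the last.
   - (a) Set $p:=G(x^{\mathrm o},\mathcal{S})$ and $z:=x^{\mathrm o}$. If $p=0$, mark the pass. Otherwise add $x^{\mathrm o}+p$ to $\mathcal{S}$, and if $p$ yields sufficient descent, set $z:=x^{\mathrm o}+p$ and mark the pass.
   - (b) Choose a finite set $\mathcal{F}\subset\mathbb{R}^n$. If it is empty, go to (c). Let $x^{\mathrm e}$ minimize $f$ over $\mathcal{F}$. If $f(x^{\mathrm e})<f(x^{\mathrm o})-h$, set $z:=x^{\mathrm e}$ and mark the pass. Otherwise, if the pass is marked and $f(x^{\mathrm e})<f(z)$, set $z:=x^{\mathrm e}$. Add to $\mathcal{S}$ any selection of the points $x\in\mathcal{F}$ with $f(x)\ge f(x^{\mathrm o})-h$.
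   - (c) Set $x^{\mathrm o}:=z$.

Two misprints in the listing of [1] have been corrected in line with its text. The range of $\gamma$ is $0<\gamma\le1$, and the second assignment "quit := 1" belongs to the case $p=0$.

The origin moves only in a marked pass, and $f(x^{\mathrm o})$ never increases. An inner loop that ends with $p\ne0$ lowers $f(x^{\mathrm o})$ by more than $h\ge H$. In a parallel run, points received from other workers enter through $\mathcal{F}$. Since $\mathcal{F}$ is arbitrary, the results below hold for each worker that runs Algorithm 1 indefinitely.

## 4 Convergence

As in [1], we assume in this section that $f$ is continuously differentiable, $\mathcal{L}$ is bounded, all SDGs are feasible, and the outer loop is never stopped. The set $\mathcal{L}$ is then compact and contains every origin. By step 1, $H$ changes only after $p=0$ has been generated.

**Lemma 4.1** *The step $p=0$ is generated infinitely often.*

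*Proof* Every inner loop ends, by Definition 2.2(i). If $p=0$ occurred only finitely often, $H$ would eventually be constant, and every later inner loop would lower $f(x^{\mathrm o})$ by more than $H$. This is impossible because $f$ is bounded on $\mathcal{L}$. □

Let $x_k$, $h_k$, and $\Lambda_k$ ($k\ge1$) be the values of $x^{\mathrm o}$, $h$, and $\Lambda$ at the moment when $0$ is returned for the $k$-th time. Let $\mathcal{B}_k$ be the corresponding failed set. Its members have lengths between $\gamma\Lambda_k$ and $\Lambda_k$.

**Lemma 4.2** *If $\Lambda_k\to0$ and $h_k/\Lambda_k\to0$, then $\nabla f$ vanishes at every limit point of $\{x_k\}$.*

*Proof* Let $x_k\to x$ along a subsequence, and put $g=\nabla f(x)$. By (2) with $q=-g$, there is $b_k\in\mathcal{B}_k$ with

$$-g^{\mathrm T}b_k\ge\|g\|\,\|b_k\|\cos\theta.$$

By the mean value theorem and (1), some $y_k$ between $x_k$ and $x_k+b_k$ satisfies

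$$\nabla f(y_k)^{\mathrm T}b_k=f(x_k+b_k)-f(x_k)\ge-h_k.$$

Adding these inequalities and dividing by $\|b_k\|\ge\gamma\Lambda_k$ gives

$$\|g\|\cos\theta\le\|\nabla f(y_k)-g\|+\frac{h_k}{\gamma\Lambda_k}.\tag{3}$$

Along the subsequence $y_k\to x$, so the right-hand side tends to zero. Hence $g=0$. □

**Theorem 4.3** ([1, Theorem 4.3]) *Under the assumptions of this section the sequence $\{x_k\}$ is infinite. If $\Lambda_k\to0$ and $h_k/\Lambda_k\to0$, then $\lim_{k\to\infty}\|\nabla f(x_k)\|=0$.*

*Proof* The first claim is Lemma 4.1. A subsequence with $\|\nabla f(x_k)\|\ge\epsilon>0$ would have a limit point in $\mathcal{L}$ at which $\|\nabla f\|\ge\epsilon$, contrary to Lemma 4.2. □

## 5 Discussion

### 5.1 *Comparison with other convergence proofs*

The proof in [1] defines limit points of sequences of direction sets and argues that these exist and positively span $\mathbb{R}^n$. For this it refers to an infinite series of projections (Lemmas 2.8 and 2.12 there). It then extracts a second subsequence, estimates an integral remainder by uniform continuity, and applies a lemma on positive spanning sets. None of these steps occurs in Section 4. The limit points defined in [1] also require infinitely many of the sets $\mathcal{B}_k$ to have the same size, which feasibility alone does not guarantee. In Lemma 4.2 their sizes play no role.

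The argument of [7, 8] is much closer. In the present notation it uses $q=-\nabla f(x_k)$ and arrives at

$$\|\nabla f(x_k)\|\cos\theta\le\|\nabla f(y_k)-\nabla f(x_k)\|+\frac{h_k}{\gamma\Lambda_k}.\tag{4}$$

Both gradients on the right vary with $k$, and $y_k$ may lie outside $\mathcal{L}$. To finish, one encloses $\mathcal{L}$ in a compact neighborhood and invokes the uniform continuity of $\nabla f$ there. In (3) this step is replaced by the definition of continuity at $x$, at the cost of one convergent subsequence. One could also pass to a subsequence in (4), but that carries the gradients $\nabla f(x_k)$ through an estimate which, as (3) shows, does not need them.

The saving over [7, 8] is modest, and lies in what the proof uses more than in its length. In exchange, (4) gives a bound at every iterate when $\nabla f$ is Lipschitz, while (3) concerns only the limit.

That less is used can be made precise. A function $f$ is *strictly differentiable* at $x$ with derivative $g$ if

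$$f(v)-f(u)-g^{\mathrm T}(v-u)=o(\|v-u\|)\qquad\text{as } u,v\to x,\ u\ne v.$$

This hypothesis is known in direct search from [5, 6]. It does not require $f$ to be differentiable at the iterates, so (4) need not even be defined. The proof of Lemma 4.2 still applies.

**Lemma 5.1** *Let $f:\mathbb{R}^n\to\mathbb{R}$ be strictly differentiable at $x$ with derivative $g$, and let $x_k\to x$. Suppose there is a failed set at each $x_k$, with parameters $h_k,\lambda_k,\Lambda_k$ and a common $\theta<\pi/2$. If $\Lambda_k\to0$ and $h_k/\lambda_k\to0$, then $g=0$.*

*Proof* Choose $b_k$ by (2) with $q=-g$. Together with (1) this gives

$$\|g\|\cos\theta\le\frac{f(x_k+b_k)-f(x_k)-g^{\mathrm T}b_k}{\|b_k\|}+\frac{h_k}{\lambda_k}\to0.\qquad\square$$

### 5.2 *The role of the assumptions*

Ordinary differentiability is not enough in Lemma 5.1. Take the textbook function $f(x)=x+2x^2\sin(1/x)$ with $f(0)=0$, for which $f'(0)=1$. Its derivative equals $-1$ at $1/(2k\pi)$ and $3$ at $1/((2k-1)\pi)$, so it has a local minimizer $x_k$ between these points. For sufficiently small $\lambda_k=\Lambda_k\to0$ and $h_k=\Lambda_k^2$, the set $\{\pm\Lambda_k\}$ is a failed set at $x_k$. Yet $x_k\to0$, which is not stationary. Thus the mean value step in Lemma 4.2 cannot be replaced by the mere existence of the derivative at the limit point. Audet [12] gives examples in the same spirit for pattern search.

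The descent inequality in (1) must refer to the current $h$, even for points retained from earlier iterations. To see this, let $f(x)=x^2$, $x_0=1$, and $\mathcal{F}=\emptyset$, and never remove points from $\mathcal{S}$. In the $k$-th outer iteration take $\lambda=\Lambda=\Lambda_k$ and $H=h=h_k=\Lambda_k^2$, where $\Lambda_1=1$ and $\Lambda_{k+1}=\Lambda_k^2/2$. Let the generator return those of the steps $\pm\Lambda_k,\pm\Lambda_{k+1}$ whose trial points are not yet in $\mathcal{S}$, and then return $0$.

The steps $\pm\Lambda_1$ fail in the first iteration. In iteration $k$ the steps $\pm\Lambda_{k+1}$ fail because $(1\pm\Lambda_{k+1})^2\ge1-h_k$. So the origin stays at the nonstationary point $1$. Nevertheless $\{\pm\Lambda_k\}$ meets the length and angle bounds, $\Lambda_k\to0$, and $h_k/\Lambda_k\to0$. The theorem would therefore be false without the descent inequality in (1).

## 6 Conclusion

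The convergence theorem for sprouting search was proved under the assumptions used in [1]. Sufficient descent forces infinitely many failed sets. From each of them one step is selected by the gradient at a limit point, and a single inequality shows that this gradient is zero. Apart from the Cauchy–Schwarz inequality, the proof uses only the mean value theorem, continuity, and the compactness of the initial level set.
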